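# The Exact Worst-Case Regret of Posterior Sampling-Based Expected Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** GP-EIMS is a Bayesian optimization algorithm that maximizes the expected improvement over the maximum of a posterior sample path. This paper determines how far its Bayesian cumulative regret bound can be improved. First, the bound is false in its stated generality: for the linear kernel on $[0,1]$, the regret is exactly $T/\sqrt{2\pi}$. Second, we prove a corrected bound, which also removes the $\log T$ factor on finite domains. Third, we prove a lower bound with a matching leading constant. For unit prior variance, $K$ inputs, noise variance $\sigma^2$, and a wide range of information gains $\Gamma$, the worst-case regret is $(1+o(1))\,\sigma\sqrt{2T\Gamma(2\log K+\log\Gamma)}$. Finally, we construct squared exponential and Matérn instances on which GP-EIMS has regret at least $T$, while Thompson sampling and GP-PIMS, the probability-of-improvement analogue of GP-EIMS, have regret at most $T^{1/2+\varepsilon}$.

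## 1 Introduction

Bayesian optimization (BO) maximizes an unknown function by fitting a Gaussian process (GP) to noisy evaluations and querying the maximizer of an acquisition function (AF). Expected improvement (EI) (Mockus et al., 1978) is among the most common AFs. It measures improvement over a reference value, which is hard to choose when observations are noisy.

Posterior sampling supplies a reference value without tuning, namely the maximum of one posterior sample path. Using it in the probability of improvement gives GP-PIMS (Takeno et al., 2024), and using it in EI gives GP-EIMS (Takeno et al., 2025). On a finite domain $\mathcal X$, both GP-PIMS and Thompson sampling (GP-TS) have Bayesian cumulative regret (BCR) at most $\sqrt{C_1C_2T\gamma_T}$. Here $\gamma_T$ is the maximum information gain, $C_1=2/\log(1+\sigma^{-2})$, and $C_2=2+2\log(|\mathcal X|/2)$. For GP-EIMS and every kernel with $k(x,x)\le1$, Takeno et al. (2025, Theorem 4.6) state that

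$$
\mathrm{BCR}_T\le\sqrt{C_1T\gamma_T\Bigl(C_2+\sqrt{2\pi C_2}+\log\frac{\sigma^2+T-1}{\sigma^2}\Bigr)}. \tag{1}
$$

GP-EIMS and GP-PIMS behave alike in their experiments. One might therefore expect the additional terms in (1) to be artifacts of the proof.

We show that they are only partly so. EI carries the posterior standard deviation as a prefactor, so it avoids inputs that are good but already well known. We quantify the cost of this behavior in four results.

- **Counterexample.** Inequality (1) and its continuous-domain version fail for the linear kernel, for which they are explicitly claimed (Theorem 4.1). The missing quantity is $\Lambda=\mathbb E\log(1/k(x^*,x^*))$, which is zero when $k(x,x)=1$.
- **Upper bound.** The bracket in (1) can be replaced by $2\log|\mathcal X|+\log\min\{|\mathcal X|,1+\gamma_T\}+\Lambda+O(1)$ (Theorem 4.4). The dependence on $\Lambda$ has the optimal order (Theorem 4.8).
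- **Matching lower bound.** For $k(x,x)=1$, both terms of $2\log|\mathcal X|+\log\gamma_T$ are necessary, with exactly these coefficients (Theorem 4.6).
- **Separation.** Even with $k(x,x)=1$, GP-EIMS can be worse than GP-TS and GP-PIMS on the same instance by a factor $T^{1/2-\varepsilon}$ (Theorem 4.7).

## 2 Preliminary

**Gaussian Process Model:** Let $f\sim\mathcal{GP}(0,k)$ on $\mathcal X$, with $k(x,x)\le1$. In round $t$, we query $x_t$ and observe $y_t=f(x_t)+\epsilon_t$, where the $\epsilon_t\sim\mathcal N(0,\sigma^2)$ are independent. The noise level $\sigma>0$ is fixed throughout. Let $\mathcal D_t=\{(x_i,y_i)\}_{i\le t}$. We write $\mathbb E_t$ and $\mathrm{Var}_t$ for conditioning on $\mathcal D_{t-1}$, and set $\mu_{t-1}(x)=\mathbb E_tf(x)$ and $\sigma^2_{t-1}(x)=\mathrm{Var}_tf(x)$. The number of queries to $x$ before round $t$ is $n_{t-1}(x)$. We use $c_+=\max\{c,0\}$ and $\log_+c=(\log c)_+$. The standard normal distribution function and density are $\Phi$ and $\phi$.

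**Maximum Information Gain:** Let $\gamma_T$ be the maximum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over kernel matrices $\mathbf K$ of $T$ inputs, with repetitions allowed. Put $\iota_t=\frac12\log(1+\sigma^{-2}\sigma^2_{t-1}(x_t))$. Every query sequence satisfies (Srinivas et al., 2010, Lemmas 5.3 and 5.4)

$$
\sum_{t=1}^T\iota_t\le\gamma_T,\qquad \sigma^2_{t-1}(x_t)\le C_1\iota_t. \tag{2}
$$

**Posterior Sampling-Based Algorithms:** In each round, draw $g_t$ from the posterior, independently of $f$ given $\mathcal D_{t-1}$. Define

$$
g_t^*=\max_xg_t(x),\qquad \eta_t(x)=\frac{g_t^*-\mu_{t-1}(x)}{\sigma_{t-1}(x)},\qquad \zeta_t=\sup_{x:\,\sigma_{t-1}(x)>0}\frac{|g_t(x)-\mu_{t-1}(x)|}{\sigma_{t-1}(x)}.
$$

GP-TS maximizes $g_t$, and GP-PIMS minimizes $\eta_t$. When $k(x,x)=1$, both therefore satisfy $\eta_t(x_t)\le\zeta_t$. For finite $\mathcal X$, a union bound and integration give

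$$
\Pr(\zeta_t>z)\le|\mathcal X|e^{-z^2/2},\qquad \mathbb E\zeta_t^2\le2+2\log|\mathcal X|. \tag{3}
$$

GP-EIMS maximizes

$$
\alpha_t(x)=\mathbb E_{Z\sim\mathcal N(0,1)}\bigl[(\mu_{t-1}(x)+\sigma_{t-1}(x)Z-g_t^*)_+\bigr].
$$

This AF is nondecreasing in the posterior mean and in the posterior standard deviation. If $\sigma_{t-1}(x)>0$, it equals $\sigma_{t-1}(x)\tau(-\eta_t(x))$, where

$$
\tau(-z)=\phi(z)\int_0^\infty ve^{-zv-v^2/2}\,dv. \tag{4}
$$

The integral decreases in $z$, equals $1$ at $z=0$, and is asymptotic to $z^{-2}$ as $z\to\infty$. All our results hold for every measurable tie-breaking rule based on $(\mathcal D_{t-1},g_t)$.

**Performance Measure:** Let $x^*$ be a measurably chosen maximizer of $f$. Given $\mathcal D_{t-1}$, the variables $g_t^*$ and $f(x^*)$ have the same law, and $x_t$ is independent of $f$. Hence, as in Russo and Van Roy (2014) and Takeno et al. (2024),

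$$
\mathrm{BCR}_T:=\sum_{t=1}^T\mathbb E[f(x^*)-f(x_t)]=\sum_{t=1}^T\mathbb E[g_t^*-\mu_{t-1}(x_t)]. \tag{5}
$$

## 3 Literature Review for Regret Bounds of EI and Posterior Sampling

### 3.1 Upper Bounds through a Posterior Variance Floor

Wang and de Freitas (2014) compare the EI of the query with the EI of a reference input. This produces the logarithm of a ratio of posterior variances, which they control by the floor $\sigma_t^2(x)\ge\sigma^2/(\sigma^2+t)$. The same device underlies (1) and the bounds of Wang et al. (2025) for EI with posterior mean reference values. Our upper bound refines this comparison and averages the ratio over the rounds.

The floor is correct when $k(x,x)=1$, which is the hypothesis of Takeno et al. (2024, Lemma 4.2). Takeno et al. (2025, Lemma D.1) quote it under the weaker hypothesis $k(x,x)\le1$, where it already fails at $t=0$. We show that the resulting regret bounds fail too. This issue does not affect the squared exponential (SE) and Matérn kernels with unit variance.

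### 3.2 Lower Bounds

Scarlett (2018) proves an algorithm-independent $\Omega(\sqrt T)$ bound for smooth priors in one dimension. On a fixed cube, this rate is nearly attained by GP-UCB and its variants (Iwazaki, 2025; Zheng, 2026) and, with high probability, by GP-TS (Takeno and Iwazaki, 2026). The last paper also shows that GP-TS has a polynomial regret tail. These results do not decide whether (1) is tight, and we know of no published lower bound specific to GP-EIMS.

### 3.3 Other Related Works

The closest precedent for our mechanism is Ryzhov (2016). For a fixed set of independent alternatives, he balances the shrinking EI of the best alternative against the exponentially small EI of the others, and obtains logarithmic sampling rates for the latter. We use this kind of balance with a sampled reference value and a growing number of inputs.

Without noise, EI vanishes at evaluated inputs. Wang et al. (2026) and the preprint arXiv:2612.50813 study the consequences for cumulative regret. Theorem 4.1 exhibits a related effect with positive noise.

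## 4 Sharp Regret Bounds for GP-EIMS

### 4.1 Linear Regret for the Linear Kernel

**Theorem 4.1.** *Let $k(x,x')=x^\top x'/d$, and let $\mathcal X$ be $\{0,1\}^d$ or $[0,1]^d$. There is $c_d>0$ such that GP-EIMS has $\mathrm{BCR}_T\ge c_dT$ for all $T$. For $d=1$, it queries $x=1$ in every round, and $\mathrm{BCR}_T=T/\sqrt{2\pi}$.*

*Proof.* Write $f(x)=\theta^\top x/\sqrt d$ with $\theta\sim\mathcal N(0,I_d)$. The posterior of $\theta$ is a nondegenerate Gaussian, and $g_t^*\ge g_t(0)=0$. Thus $\alpha_t(0)=0$, and $\alpha_t(x)>0$ for $x\ne0$.

The functions $\mu_{t-1}$ and $\sigma_{t-1}$ are positively homogeneous. Moreover, $(\lambda v-g_t^*)_+\ge\lambda(v-g_t^*)_+$ for $\lambda\ge1$. Hence $\alpha_t(\lambda x)\ge\lambda\alpha_t(x)$, so every maximizer of $\alpha_t$ has a coordinate equal to $1$.

With probability $2^{-d}$, all $\theta_i$ are negative. Then $x^*=0$, and every round has regret at least $\min_i|\theta_i|/\sqrt d$. The signs of the $\theta_i$ are independent of their magnitudes, so we may take $c_d=2^{-d}\,\mathbb E\min_i|\theta_i|/\sqrt d$. For $d=1$, every round has regret $(-\theta)_+$, whose mean is $1/\sqrt{2\pi}$. ∎

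Here $k(x,x)\le1$ and $\gamma_T=O(d\log T)$. The partial derivatives $\theta_i/\sqrt d$ have the Gaussian tails required by Assumption 2.1 of Takeno et al. (2025). The example therefore contradicts both main theorems of that paper (its Theorems 4.6 and 4.8), which would give $O(\sqrt T\log T)$.

The proof uses only that the reference value is nonnegative. It thus also applies to EI with a rescaled variance and the reference value $\max_x\mu_{t-1}(x)$.

### 4.2 BCR Upper Bound

We first sharpen the comparison of two EI values. This removes the term $\sqrt{2\pi C_2}$ from (1).

**Lemma 4.2.** *If $x$ and $x'$ have positive posterior variance and $\alpha_t(x)\ge\alpha_t(x')$, then*

$$
\eta_t(x)_+^2\le\eta_t(x')_+^2+\log_+\frac{\sigma_{t-1}^2(x)}{\sigma_{t-1}^2(x')}.
$$

*Proof.* Put $\eta=\eta_t(x)$ and $z=\eta_t(x')_+$. We may assume $\eta>z$. Since $\tau$ increases and the integral in (4) decreases,

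$$
\sigma_{t-1}(x')\tau(-z)\le\alpha_t(x')\le\sigma_{t-1}(x)\tau(-\eta)\le\sigma_{t-1}(x)\tau(-z)e^{-(\eta^2-z^2)/2}.
$$

Cancel $\tau(-z)$ and take logarithms. ∎

The standard feature-space argument gives the correct form of the variance floor.

**Lemma 4.3.** *For all $x$ and $t$,*

$$
\frac{k(x,x)\,\sigma^2}{\sigma^2+t-1}\le\sigma^2_{t-1}(x)\le\frac{\sigma^2}{\sigma^2+n_{t-1}(x)}.
$$

*Proof.* For a feature map $\varphi$ of $k$, we have $\sigma_{t-1}^2(x)=\langle\varphi(x),A^{-1}\varphi(x)\rangle$, where $A=I+\sigma^{-2}\sum_{i<t}\varphi(x_i)\otimes\varphi(x_i)$. The lower bound follows from $\|A\|\le1+(t-1)/\sigma^2$. For the upper bound, discard all observations except those at $x$. ∎

Let $\mathcal X_+=\{x:k(x,x)>0\}$, which we assume is nonempty. By Lemma 4.3, $\alpha_t>0$ on $\mathcal X_+$. Outside $\mathcal X_+$, we have $\mu_{t-1}(x)=g_t(x)\le g_t^*$ and hence $\alpha_t(x)=0$. So GP-EIMS only queries points of $\mathcal X_+$.

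**Theorem 4.4.** *Let $\mathcal X$ be finite, and suppose that $\Lambda=\mathbb E\log(1/k(x^*,x^*))$ is finite. Put $c_\sigma=\max\{1,\sigma^{-2}\}$ and*

$$
M_T=\min\Bigl\{\frac{\sigma^2+T-1}{\sigma^2},\ 1+c_\sigma C_1\gamma_T,\ c_\sigma|\mathcal X|\Bigr\}.
$$

*Then GP-EIMS satisfies*

$$
\mathrm{BCR}_T\le\sqrt{C_1B_TT\gamma_T},\qquad B_T=2+2\log|\mathcal X|+\log M_T+\Lambda.
$$

The proof is in Appendix A. For $k(x,x)=1$, we obtain $B_T\le3\log|\mathcal X|+O(1)$ uniformly in $T$. GP-EIMS thus attains the order $\sqrt{T\gamma_T\log|\mathcal X|}$ of GP-TS and GP-PIMS. The theorem also identifies all finite problems on which GP-EIMS has linear regret.

**Corollary 4.5.** *Fix a finite $\mathcal X$ and a kernel, and let $D=\mathbb E[\max_{\mathcal X}f-\max_{\mathcal X_+}f]$. If $D>0$, then GP-EIMS has $\mathrm{BCR}_T\ge DT$. If $D=0$, then $\mathrm{BCR}_T=O(\sqrt{T\gamma_T})$.*

*Proof.* The first claim holds because $x_t\in\mathcal X_+$. If $D=0$, we can choose $x^*\in\mathcal X_+$ almost surely, so $\Lambda<\infty$. ∎

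### 4.3 BCR Lower Bounds

#### 4.3.1 Exact Worst Case for Unit Prior Variance

Let $W(T,K,\Gamma)$ be the supremum of $\mathrm{BCR}_T$ of GP-EIMS over all domains and kernels with $|\mathcal X|\le K$, $k(x,x)=1$, and $\gamma_T\le\Gamma$. We let $T\to\infty$, with $K$ and $\Gamma$ depending on $T$ so that

$$
\log T=o(\Gamma),\qquad \Gamma=o(K),\qquad \Gamma\log K=O(T). \tag{6}
$$

For example, (6) holds if $K\asymp T^p$ and $\Gamma\asymp T^q$ with $0<q<\min\{p,1\}$.

**Theorem 4.6.** *Under (6),*

$$
W(T,K,\Gamma)=(1+o(1))\,\sigma\sqrt{2T\Gamma\,(2\log K+\log\Gamma)}.
$$

*The same formula holds if $k$ is a fixed SE or Matérn kernel and the supremum is only over finite subsets of Euclidean spaces.*

The upper bound is proved in Appendix A and the lower bound in Appendix C.1. The idea of the lower bound is as follows.

The domain consists of a few tight clusters and a large set of *decoys*. Each decoy has an independent component with standard deviation $s\approx\sigma\sqrt{2\Gamma/T}$, and the best cluster lies about $\Delta$ above the decoys. Once a cluster has been sampled often, its posterior standard deviations are roughly $T^{-1/2}$. The sampled maximum exceeds its posterior means by about $\sqrt{2\log K}$ such standard deviations, or more. Its EI is then at most roughly $T^{-1/2}/K$.

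A little-used decoy has EI roughly $se^{-\Delta^2/(2s^2)}$. GP-EIMS therefore prefers decoys while $\Delta^2/s^2<2\log K+\log\Gamma$, and there are too many decoys to exhaust.

For $\Gamma=T^{1-o(1)}$, Theorem 4.6 shows that the bracket in (1), including its $\log T$, is asymptotically exact. For GP-TS and GP-PIMS, Appendix A gives the upper bound of Theorem 4.6 without the term $\log\Gamma$. When $\Gamma=K^{1-o(1)}$, the worst case of GP-EIMS thus exceeds theirs by a factor of at least $\sqrt{3/2}-o(1)$.

#### 4.3.2 Separation from GP-TS and GP-PIMS

In this construction, a decoy is rarely optimal once $\Delta^2/s^2$ exceeds $2\log K$ by a constant factor. Between the two thresholds, the instance is hard for GP-EIMS but much easier for the other two algorithms.

**Theorem 4.7.** *Fix $\varepsilon>0$ and either an SE kernel or a Matérn kernel with $\nu>2$. For every sufficiently large $T$, there is a set $\mathcal X$ of at most $T$ points in a Euclidean space on which*

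$$
\mathrm{BCR}_T\ge T\ \text{ for GP-EIMS},\qquad \mathrm{BCR}_T\le T^{1/2+\varepsilon}\ \text{ for GP-TS and GP-PIMS}.
$$

The proof is in Appendix C.2.

#### 4.3.3 Small Prior Variance

The failure of (1) does not require an input whose prior variance is exactly zero.

**Theorem 4.8.** *Let $\Gamma$ and $L$ depend on $T$, with $\log T=o(\min\{\Gamma,L\})$ and $\sigma^2\Gamma L\le T$. For large $T$, there is a strictly positive definite kernel on $T+1$ points, with $e^{-L}\le k(x,x)\le1$ and $\gamma_T\le\Gamma$, for which GP-EIMS has*

$$
\mathrm{BCR}_T\ge\frac{\sigma}{40}\sqrt{T\Gamma L}.
$$

The proof is in Appendix C.3. Since $\Lambda\le L$, Theorem 4.4 gives $O(\sqrt{T\Gamma L})$ for all such kernels and is tight up to a constant. In contrast, (1) would give $O(\sqrt{T\Gamma\log T})$.

## 5 Conclusion

We corrected the finite-domain regret bound of GP-EIMS and removed its explicit $\log T$ factor. For unit prior variance, we determined the worst-case regret, including its leading constant. The standard deviation prefactor of EI costs a term $\log\gamma_T$ in the worst case, and it can cost a polynomial factor on individual instances. When the prior variance vanishes at the maximizer, it can make the regret linear.

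**Limitation and Future Work:** The domains in Theorems 4.6 and 4.7 depend on $T$ and have dimension about $|\mathcal X|$. These theorems therefore do not preclude better rates for an SE or Matérn kernel on a fixed cube. We determine the dependence on $\Lambda$ only up to a constant, and our upper bounds concern finite domains. A sharp version for continuous domains on which $k(x,x)$ vanishes somewhere remains open.

## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Theorem 4.4

Choose a maximizer $\tilde x_t$ of $g_t$ by the rule that defines $x^*$. Then $\tilde x_t$ and $x^*$ have the same law. In particular, $\tilde x_t\in\mathcal X_+$ almost surely, and $\eta_t(\tilde x_t)\le\zeta_t$. Lemmas 4.2 and 4.3 give

$$
\eta_t(x_t)_+^2\le\zeta_t^2+\log\frac1{k(\tilde x_t,\tilde x_t)}+\log_+q_t,\qquad q_t=\frac{\sigma^2+t-1}{\sigma^2}\,\sigma_{t-1}^2(x_t). \tag{7}
$$

We claim that $\sum_t\log_+q_t\le T\log M_T$ for every query sequence. We check the three terms of $M_T$ in turn.

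First, $q_t\le(\sigma^2+T-1)/\sigma^2$, because $\sigma_{t-1}^2(x_t)\le1$.

Second, $q_t\le c_\sigma T\sigma_{t-1}^2(x_t)$. By concavity and (2),

$$
\frac1T\sum_t\log_+q_t\le\log\Bigl(1+\frac1T\sum_tq_t\Bigr)\le\log(1+c_\sigma C_1\gamma_T).
$$

Third, each integer occurs at most $|\mathcal X|$ times among the numbers $n_{t-1}(x_t)$. Their $t$-th smallest value is therefore at least $\lfloor(t-1)/|\mathcal X|\rfloor$. By Lemma 4.3 and $n_{t-1}(x_t)\le t-1$,

$$
\sum_t\log_+q_t\le\sum_t\log\frac{\sigma^2+t-1}{\sigma^2+n_{t-1}(x_t)}\le\sum_t\log\frac{\sigma^2+t-1}{\sigma^2+\lfloor(t-1)/|\mathcal X|\rfloor}\le T\log(c_\sigma|\mathcal X|).
$$

This proves the claim. With (3) and (7), it gives

$$
\mathbb E\sum_t\eta_t(x_t)_+^2\le TB_T. \tag{8}
$$

By (5), $\mathrm{BCR}_T\le\mathbb E\sum_t\eta_t(x_t)_+\sigma_{t-1}(x_t)$. The Cauchy–Schwarz inequality, (2), and (8) finish the proof. ∎

### A.2 Upper Bound in Theorem 4.6

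Put $B=2\log K+\log\Gamma$. From $\log(1+v)\ge v/(1+v)$ and (2),

$$
\sigma_{t-1}^2(x_t)\le2\iota_t\bigl(\sigma^2+\sigma_{t-1}^2(x_t)\bigr)\le2\sigma^2\iota_t+2C_1\iota_t^2.
$$

Hence $\sigma_{t-1}(x_t)\le\sigma\sqrt{2\iota_t}+\sqrt{2C_1}\,\iota_t$. Using (2), (5), and (8), we obtain

$$
\mathrm{BCR}_T\le\sigma\sqrt{2T\Gamma B_T}+\sqrt{2C_1}\,\Gamma\,\mathbb E\max_{t\le T}\eta_t(x_t)_+. \tag{9}
$$

Since $\Lambda=0$, we have $B_T\le B+O(1)$. By (7) and a union bound over $t$ in (3),

$$
\mathbb E\max_{t\le T}\eta_t(x_t)_+^2\le2+2\log(KT)+\log(c_\sigma T)=O\bigl(B+\log(T/\Gamma)\bigr).
$$

Condition (6) implies $\Gamma/T\to0$. The second term of (9) is therefore $o(\sqrt{T\Gamma B})$, which proves the bound.

For GP-TS and GP-PIMS, use $\eta_t(x_t)\le\zeta_t$ in place of (7). The same argument gives the bound with $2\log K$ in place of $B$. ∎

## Appendix B: The Hard Instance

### B.1 Construction

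The SE and Matérn kernels have the form $k(x,x')=\psi(\|x-x'\|^2)$, where $\psi(v)=\mathbb Ee^{-vS}$ for a positive random variable $S$. For the SE kernel, $S$ is constant. For the Matérn-$\nu$ kernel with length scale $\ell$, the integral representation of the modified Bessel function gives $S=\nu/(2\ell^2U)$ with $U\sim\mathrm{Gamma}(\nu,1)$. Thus $\mathbb ES^2<\infty$ for the SE kernel and for $\nu>2$.

The function $\psi$ decreases continuously and strictly from $1$ to $0$. For $p\in(0,1)$, define $v_p$ by $\psi(v_p)=1-p^2$.

Fix an integer $m$ and numbers $0<r\le s\le a<1$. Take disjoint index sets $G_0,\dots,G_m$ with $|G_0|=\lfloor K/2\rfloor$ and $|G_j|=\lfloor K/(2m)\rfloor$ for $j\ge1$. We call the elements of $G_0$ *decoys* and the other sets *clusters*. Using mutually orthonormal vectors $e_i$ and $e'_j$, identify the index $i$ with the point

$$
\sqrt{v_s/2}\;e_i\quad(i\in G_0),\qquad \sqrt{v_r/2}\;e_i+\sqrt{(v_a-v_r)/2}\;e'_j\quad(i\in G_j,\ j\ge1).
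$$

Let $\mathcal X$ be the set of these points. The squared distance between distinct points is $v_s$ within $G_0$, $v_r$ within a cluster, and $v_a$ between clusters. Between a decoy and a cluster point, it is $\bar v=(v_a+v_s)/2$.

Comparing covariances shows that we may write

$$
f(x)=b_j+s_jw_x\quad(x\in G_j),\qquad b_j=\theta+\xi_j\quad(j\ge1), \tag{10}
$$

where $s_0=s$ and $s_j=r$ for $j\ge1$. The variables $w_x\sim\mathcal N(0,1)$, the variables $\xi_j\sim\mathcal N(0,a^2-r^2)$, and the pair $(\theta,b_0)$ are mutually independent. The pair is centered Gaussian, with variances $1-a^2$ and $1-s^2$ and covariance $\psi(\bar v)$. It exists because $\psi(\bar v)^2\le\psi(v_a)\psi(v_s)$ by the Cauchy–Schwarz inequality.

We have $\mathrm{Var}(b_0-\theta)=\mathbb E(e^{-v_sS/2}-e^{-v_aS/2})^2$. This is at most $\psi(v_s)-\psi(v_a)$ and at most $v_a^2\,\mathbb ES^2/4$. If $\mathbb ES^2<\infty$, then $v_a\sim a^2/\mathbb ES$ as $a\to0$. Consequently,

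$$
\mathrm{Var}(b_0-\theta)\le a^2,\qquad\text{and}\qquad\mathrm{Var}(b_0-\theta)=O(a^4)\ \text{ if }\mathbb ES^2<\infty. \tag{11}
$$

### B.2 Auxiliary Lemmas

Both lemmas hold for every algorithm. For a fixed round $t$ and $x\in G_j$, abbreviate

$$
n_x=n_{t-1}(x),\qquad N_j=\sum_{x\in G_j}n_x,\qquad c_x=\frac{\sigma^2}{\sigma^2+n_xs_j^2},\qquad P_j=\sum_{x\in G_j}\frac{n_xc_x}{\sigma^2}.
$$

Also put $\hat b_j=\mathbb E_tb_j$, $\hat w_x=\mathbb E_tw_x$, and $V_j=\mathrm{Var}_t\,b_j$. Then $\mu_{t-1}(x)=\hat b_j+s_j\hat w_x$. We interpret $1/0$ as $\infty$.

**Lemma B.1.** *The following hold:*

- (a) $\sigma_{t-1}^2(x)=c_xs_j^2+c_x^2V_j$ *for* $x\in G_j$.
- (b) $V_j\le1/P_j\le s_j^2+\sigma^2/N_j$.
- (c) $V_0\le2a^2+\sigma^2/(t-1)$.
- (d) $\gamma_T\le\frac{m+1}2\log(1+T/\sigma^2)+Ts^2/(2\sigma^2)$.

*Proof.* Posterior covariances depend only on the queried inputs, so we may treat these inputs as fixed.

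(a) Given the data and $b=(b_0,\dots,b_m)$, the value $f(x)$ has variance $c_xs_j^2$. Its mean is $c_xb_j$ plus a function of the data. Apply the law of total variance.

(b) For each queried $x\in G_j$, the average observation at $x$ equals $b_j$ plus an error of variance $s_j^2+\sigma^2/n_x$. These errors are independent. The precision-weighted average therefore estimates $b_j$ with mean squared error $1/P_j$, which bounds $V_j$. Also, $P_j\ge N_j/(\sigma^2+N_js_j^2)$.

(c) By (10) and (11), $\mathrm{Var}(f(x)-b_0)\le2a^2$ for every $x$. Estimate $b_0$ by the average of all observations.

(d) For positive semidefinite $A$ and $A'$, we have $\log\det(I+A+A')\le\log\det(I+A)+\operatorname{tr}A'$. Let $A$ and $A'$ be the parts of $\sigma^{-2}\mathbf K$ contributed by $b$ and $w$, respectively. Then $A$ has rank at most $m+1$ and trace at most $T/\sigma^2$, while $\operatorname{tr}A'\le Ts^2/\sigma^2$. ∎

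Given a threshold $u$, call $x$ *flagged* if $|\mathbb E_tw_x|>u$ for some $t\le T$. The next lemma shows that no algorithm can flag many points.

**Lemma B.2.** *There is an absolute constant $u_0$ such that the following holds for $u\ge u_0$. The expected number of flagged decoys is at most $e^{-u^2/3}Ts^2/\sigma^2$. The expected total number of flagged cluster points is at most $e^{-u^2/3}Tr^2/\sigma^2$.*

*Proof.* Let $(G,p)$ be $(G_0,s)$ or $(\mathcal X\setminus G_0,r)$. For $x\in G$, define

$$
Y_{t,x}=\mathbb E[w_x\mid b,\mathcal D_t],\qquad Q_{t,x}=1-\mathrm{Var}(w_x\mid b,\mathcal D_t)=\frac{n_t(x)p^2}{\sigma^2+n_t(x)p^2}.
$$

Then $Q_{T,x}\le1$ and $\sum_{x\in G}Q_{T,x}\le Tp^2/\sigma^2$.

Given $(b,\mathcal D_{t-1},x_t)$, the increment $Y_{t,x}-Y_{t-1,x}$ is centered Gaussian with variance $Q_{t,x}-Q_{t-1,x}$. Hence $e^{-u^2Q_{t,x}/2}\cosh(uY_{t,x})$ is a martingale with mean $1$. It follows that

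$$
\begin{aligned}
e^{-u^2/2}\sum_{x\in G}\mathbb E[\cosh(uY_{T,x})-1]
&\le\sum_{x\in G}\mathbb E\bigl[e^{-u^2Q_{T,x}/2}(\cosh(uY_{T,x})-1)\bigr]\\
&=\sum_{x\in G}\mathbb E\bigl[1-e^{-u^2Q_{T,x}/2}\bigr]\le\frac{u^2Tp^2}{2\sigma^2}.
\end{aligned}
$$

Since $\mathbb E_tw_x=\mathbb E_tY_{T,x}$, Doob's and Jensen's inequalities give

$$
\Pr(x\text{ is flagged})\le\frac{\mathbb E[\cosh(uY_{T,x})-1]}{\cosh(u^2)-1}.
$$

Sum over $x\in G$, and note that $u^2e^{u^2/2}/(2\cosh(u^2)-2)\le e^{-u^2/3}$ for large $u$. ∎

Below, we generate $g_t$ by drawing all the variables in (10) from their joint posterior, and we mark the draws with tildes. This does not change the law of the algorithm. Unconditionally, $(\tilde\theta,\tilde\xi,\tilde b,\tilde w)$ has the prior law in every round.

## Appendix C: Proofs of the Lower Bounds

### C.1 Lower Bound in Theorem 4.6

We keep the notation $B=2\log K+\log\Gamma$.

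**Lemma C.1.** *Assume (6) and $\log\Gamma/\log K\to\rho>0$. Fix $\delta\in(0,1)$ with $(1-\delta)^2(2+\rho)>2$. Let $m\to\infty$ satisfy $m\log T+m^2=o(\Gamma)$ and $\log m=o(\log K)$. Set*

$$
s^2=\frac{2(1-\delta)\sigma^2\Gamma}{T},\qquad r^2=\frac{m^2\sigma^2}{T},\qquad\Delta=(1-\delta)s\sqrt B,\qquad a=\frac{\Delta}{\sqrt{2\log m}}.
$$

*For large $T$, the instance of Appendix B has $\gamma_T\le\Gamma$, and GP-EIMS has $\mathrm{BCR}_T\ge(1-o(1))T\Delta$.*

*Proof.* The assumptions give $r=o(s)$, $s=o(a)$, $a=o(\Delta)$, and $\Delta=O(1)$. The instance is thus well defined for large $T$, and Lemma B.1(d) gives $\gamma_T\le\Gamma$. By the choice of $\delta$, there is $c_0>0$ such that, for large $T$,

$$
\Delta-s\sqrt{2\log K}\ge2c_0s\sqrt B. \tag{12}
$$

We flag points at the threshold $u=(\log m\,\log K)^{1/4}$. Then $\log m=o(u^2)$ and $u^2=o(\log K)$. All $o(\cdot)$ terms in the events below are deterministic and independent of $t$. We say that a property holds in *most rounds* if the expected number of rounds $t\le T$ in which it fails is $o(T)$.

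**Step 1: typical rounds.** Call round $t$ *typical* if the following conditions hold.

1. We have $\zeta_t\le\sqrt B$ and $\max_x\tilde w_x\le\sqrt{2\log K}$.
2. For every $j\ge1$, $\max_{x\in G_j}\tilde w_x\ge(1-\delta/2)\sqrt{2\log K}$.
3. Both $g_t^*-\tilde b_0$ and $f(x^*)-b_0$ equal $(1+o(1))\Delta$.
4. We have $|\tilde b_0-\hat b_0|=o(\Delta)$, and $|\tilde b_j-\hat b_j|\le u\sqrt{V_j}$ for every $j\ge1$.
5. No cluster point is flagged, and fewer than half of the decoys are flagged.
6. We have $|w_{x_t}-\hat w_{x_t}|\le u$.

Each condition has probability $1-o(1)$, uniformly over $1+\sigma^2/s^2\le t\le T$, for the following reasons.

- Condition 1 follows from (3) and $\Phi(-z)\le\phi(z)/z$.
- Condition 2 fails with probability at most $m\exp(-K^{1-(1-\delta/2)^2-o(1)})$, because $|G_j|=K^{1-o(1)}$.
- For condition 3, $\max_j\xi_j/\Delta\to1$ in probability. Both $(\theta-b_0)/\Delta$ and $r\max_x|w_x|/\Delta$ tend to zero in probability, by (11) and $r=o(s)$. By (12), all decoy values are below $b_0+\Delta$ with probability $1-o(1)$. The same statements hold for the posterior draw.
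- For condition 4, $\tilde b_j-\hat b_j$ is conditionally $\mathcal N(0,V_j)$. Lemma B.1(c) gives $V_0\le3a^2=o(\Delta^2)$, and $me^{-u^2/2}\to0$.
- For condition 5, Lemma B.2 bounds the two expected counts by $m^2e^{-u^2/3}=o(1)$ and $2\Gamma=o(K)$.
- For condition 6, given $(\mathcal D_{t-1},x_t)$, the difference is centered Gaussian with variance at most $1$.

Since $\sigma^2/s^2=o(T)$, most rounds are typical.

**Step 2: some decoy has large EI.** Fewer than half of the decoys have $n_x>2T/|G_0|$. In a typical round, there is therefore an unflagged decoy $x$ with $n_x\le2T/|G_0|$. It satisfies $n_xs^2/\sigma^2\le4\Gamma/|G_0|=o(1)$, so Lemma B.1(a) gives $\sigma_{t-1}(x)\ge(1-o(1))s$. Conditions 3 and 4 give

$$
g_t^*-\mu_{t-1}(x)\le(1+o(1))\Delta+su=(1+o(1))\Delta.
$$

By (4), $\log\tau(-z)\sim-z^2/2$ as $z\to\infty$. The monotonicity of EI now shows that every typical round satisfies

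$$
\alpha_t(x_t)\ge\alpha_t(x)\ge s\exp\Bigl(-\bigl((1-\delta)^2+o(1)\bigr)\frac B2\Bigr). \tag{13}
$$

**Step 3: most queries are decoys.** Put $h=m^{-1/4}$. Among the rounds with $x_t\in G_j$ for some $j\ge1$, we first discard two kinds.

The first kind has $N_j<T/m^2$. There are at most $m(1+T/m^2)=o(T)$ such rounds.

The second kind has $\sigma_{t-1}^2(x_t)>(1+h)r^2$. Write $x=x_t$. By Lemma B.1(a) and (b),

$$
\frac{n_xc_x}{\sigma^2}\le P_j<\frac{c_x^2}{hr^2}.
$$

Thus $P_j<1/(hr^2)$ and $n_xr^2<\sigma^2/h$. Since $r\le\sigma$ for large $T$, this query increases $P_j$ by

$$
\frac{\sigma^2}{(\sigma^2+n_xr^2)(\sigma^2+(n_x+1)r^2)}\ge\frac{h^2}{6\sigma^2}.
$$

The quantity $P_j$ never decreases. Over all clusters, there are hence at most $m\bigl(1+6\sigma^2/(h^3r^2)\bigr)=m+6Tm^{-1/4}=o(T)$ such rounds.

Now suppose that a typical round has $x_t\in G_j$ with $j\ge1$ and is of neither kind. Lemma B.1(b) gives $V_j\le2r^2$. By conditions 2, 4, and 5,

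$$
g_t^*-\mu_{t-1}(x_t)\ge\tilde b_j-\hat b_j+r\max_{x\in G_j}\tilde w_x-r\hat w_{x_t}\ge r\bigl((1-\delta/2)\sqrt{2\log K}-3u\bigr).
$$

We have $\tau(-z)\le\phi(z)$ for $z\ge0$, and $\log(r/s)=-\frac12\log\Gamma+o(B)$. Therefore

$$
\alpha_t(x_t)\le\sqrt{1+h}\;r\,K^{-(1-\delta/2)^2+o(1)}\le s\exp\Bigl(-\bigl((1-\delta/2)^2-o(1)\bigr)\frac B2\Bigr).
$$

This contradicts (13) for large $T$. Hence $x_t\in G_0$ in most rounds.

**Step 4: most queries are unflagged.** In a typical round, consider a decoy $x$ with $n_x\ge u\sigma^2/s^2$. Lemma 4.3 gives $\sigma_{t-1}(x)\le s/\sqrt u$. By condition 1,

$$
\mu_{t-1}(x)\le g_t(x)+\zeta_t\sigma_{t-1}(x)\le\tilde b_0+s\sqrt{2\log K}+s\sqrt{B/u}.
$$

Condition 3 and (12) then give $g_t^*-\mu_{t-1}(x)\ge c_0s\sqrt B$ for large $T$. Hence $\alpha_t(x)\le s\exp(-c_0^2uB/2)$. Since $u\to\infty$, (13) shows that $x$ is not selected.

Each decoy is thus selected in at most $1+u\sigma^2/s^2$ typical rounds. By Lemma B.2, the expected number of typical rounds spent on flagged decoys is at most

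$$
\Bigl(1+\frac{u\sigma^2}{s^2}\Bigr)e^{-u^2/3}\,\frac{Ts^2}{\sigma^2}=o(T).
$$

**Step 5: the regret.** Most rounds are typical and query an unflagged decoy. In such a round, condition 6 gives $f(x_t)\le b_0+2su$. By condition 3, the regret of the round is at least $(1-o(1))\Delta$. The regret of every other round is nonnegative. ∎

*Proof of the lower bound in Theorem 4.6.* It suffices to consider subsequences along which $\log\Gamma/\log K\to\rho\in[0,1]$.

If $\rho>0$, apply Lemma C.1 with $m=\lceil\log(\Gamma/\log T)\rceil$. For every sufficiently small $\delta>0$, this gives

$$
\mathrm{BCR}_T\ge(1-o(1))(1-\delta)^{3/2}\sigma\sqrt{2T\Gamma B}.
$$

If $\rho=0$, keep the same $s$ and take $\mathcal X=G_0$, with no clusters. Lemmas B.1(d) and B.2 apply with $m=0$, so $\gamma_T\le\Gamma$ for large $T$. Use the threshold $u=(\log\Gamma\,\log K)^{1/4}$. The expected number of flagged points is at most $2\Gamma e^{-u^2/3}=o(1)$.

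In each round, with probability $1-o(1)$ uniformly in $t$, we therefore have $w_{x_t}\le2u=o(\sqrt B)$. We also have $\max_xw_x=(1+o(1))\sqrt B$ with probability $1-o(1)$. Hence

$$
\mathrm{BCR}_T\ge(1-o(1))Ts\sqrt B=(1-o(1))(1-\delta)^{1/2}\sigma\sqrt{2T\Gamma B}.
$$

In both cases, $\delta$ can be taken arbitrarily small. ∎

### C.2 Proof of Theorem 4.7

Apply Lemma C.1 with

$$
K=T,\qquad\Gamma=\frac{T}{\sigma^2\log T},\qquad m=\bigl\lceil\exp((\log T)^{2/3})\bigr\rceil,\qquad\delta=\frac{\min\{\varepsilon,1\}}{10}.
$$

Its assumptions hold with $\rho=1$. We have $s^2=2(1-\delta)/\log T$ and $B=(3+o(1))\log T$, so $\Delta\to\sqrt6(1-\delta)^{3/2}>2$. This proves the claim for GP-EIMS.

Now run GP-TS or GP-PIMS on the same instance. We only use that $\eta_t(x_t)\le\zeta_t$. Put $z=(1-3\delta)\sqrt B$, and let $F_t$ be the event on which

$$
\zeta_t\le z,\qquad\max_x|\tilde w_x|\le z,\qquad|\tilde b_0-\hat b_0|\le z\sqrt{V_0},
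$$

$$
|\tilde b_0-\tilde\theta|\le z\sqrt{\mathrm{Var}(b_0-\theta)},\qquad\max_{j\ge1}\tilde\xi_j\ge(1-\delta/2)\Delta.
$$

The last inequality fails with probability at most $\exp(-m^{1-(1-\delta/2)^2-o(1)})\le1/T$. For large $T$, we therefore have

$$
\Pr(F_t^c)\le(2T+2)e^{-z^2/2}+1/T\le T^{-1/2+9\delta}.
$$

Let $H$ be the number of rounds in which $F_t$ fails. Then $\mathbb EH\le T^{1/2+9\delta}$.

By (11), $z\sqrt{\mathrm{Var}(b_0-\theta)}=O(za^2)=O((\log T)^{-1/6})$. Also, $rz=o(1)$. On $F_t$, it follows that

$$
g_t^*\ge\tilde\theta+\max_j\tilde\xi_j-rz\ge\tilde b_0+(1-\delta)\Delta\ge\tilde b_0+(1+\delta)sz. \tag{14}
$$

**Queries to decoys.** Put $J=1+4(\sigma^2+1)/(\delta s)^2=O(\log T)$. Suppose that $F_t$ holds and $x_t\in G_0$. Then

$$
g_t^*\le\mu_{t-1}(x_t)+z\sigma_{t-1}(x_t)\le g_t(x_t)+2z\sigma_{t-1}(x_t)\le\tilde b_0+sz+2z\sigma_{t-1}(x_t).
$$

By (14), $\sigma_{t-1}(x_t)\ge\delta s/2$. Lemma 4.3 then gives $n_{x_t}\le J-1$.

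Suppose in addition that $n_{x_t}=0$. Then $\mu_{t-1}(x_t)=\hat b_0$ and $\sigma_{t-1}(x_t)\le s+\sqrt{V_0}$, so

$$
g_t^*\le\tilde b_0+sz+2z\sqrt{V_0}.
$$

By (14), $V_0\ge(\delta s)^2/4$. Every previously queried decoy contributes at least $1/(\sigma^2+1)$ to $P_0$. By Lemma B.1(b), at most $J-1$ distinct decoys have been queried so far.

Hence at most $H+J$ distinct decoys are ever queried. The number of rounds spent on decoys is at most $H+J(H+J)$, and each such round has $\sigma_{t-1}(x_t)\le1$.

**Queries to clusters.** If $x_t\in G_j$ with $j\ge1$, Lemma B.1 gives $\sigma_{t-1}(x_t)\le\min\{1,\sqrt2\,r+\sigma/\sqrt{N_j}\}$. The sum over these rounds is at most

$$
m+\sqrt2\,rT+2\sigma\sqrt{mT}=T^{1/2+o(1)}.
$$

Combining the two kinds of queries, $\mathbb E\sum_t\sigma_{t-1}(x_t)\le T^{1/2+9\delta+o(1)}$. By (3), $\mathbb E(\zeta_t-\sqrt{6\log T})_+\le T^{-2}$. Finally, (5) gives

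$$
\mathrm{BCR}_T\le\mathbb E\sum_t\zeta_t\sigma_{t-1}(x_t)\le\sqrt{6\log T}\;\mathbb E\sum_t\sigma_{t-1}(x_t)+1\le T^{1/2+\varepsilon}
$$

for large $T$. ∎

### C.3 Proof of Theorem 4.8

Put $s^2=\sigma^2\Gamma/T$, $a=s\sqrt L/4$, and $z=\sqrt{3\log T}$. Then $sz=o(a)$ and $\log(1/s)=o(L)$. For large $T$, we have $e^{-L}\le s^2$ and $a^2+s^2\le1$. On $\mathcal X=\{0,1,\dots,T\}$, define

$$
f(0)=e^{-L/2}w_0,\qquad f(i)=b+sw_i\quad(1\le i\le T),
$$

where $b\sim\mathcal N(0,a^2)$ and the $w_i\sim\mathcal N(0,1)$ are independent. The kernel is strictly positive definite and has the required diagonal. The proof of Lemma B.1(d) gives $\gamma_T\le\frac12\log(1+T/\sigma^2)+\Gamma/2\le\Gamma$.

Fix $t\le T$, write $\hat b=\mathbb E_tb$, and mark posterior draws with tildes. Consider the event

$$
b\le-a,\qquad|\hat b|\le3a,\qquad|\tilde b-\hat b|\le3a,\qquad\max\Bigl\{\zeta_t,\ \max_i|w_i|,\ \max_i|\tilde w_i|\Bigr\}\le z.
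$$

Jensen's and Markov's inequalities give $\Pr(|\hat b|>3a)\le\mathbb Eb^4/(3a)^4=1/27$. The variable $\tilde b-\hat b$ is conditionally centered Gaussian with variance at most $a^2$. For large $T$, the event therefore has probability at least

$$
\Phi(-1)-\tfrac1{27}-2\Phi(-3)-o(1)>0.11.
$$

Some input $i\ge1$ has not been queried before round $t$. It has posterior mean $\hat b$ and posterior standard deviation at least $s$. On the event, $g_t^*\le\max\{0,\tilde b\}+sz$, so $g_t^*-\hat b\le3a+sz$. Hence

$$
\alpha_t(i)\ge s\,\tau\bigl(-(3/4+o(1))\sqrt L\bigr)=e^{-(9/32+o(1))L}.
$$

On the other hand, $g_t^*\ge g_t(0)$ gives

$$
\alpha_t(0)\le\sigma_{t-1}(0)+(\mu_{t-1}(0)-g_t(0))_+\le(1+z)e^{-L/2}.
$$

For large $T$, GP-EIMS thus selects some $x_t\ne0$ on this event. Its regret is then at least $f(0)-f(x_t)\ge a-2sz=(1-o(1))a$. The regret is nonnegative outside the event, so summing over $t$ gives

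$$
\mathrm{BCR}_T\ge\frac{Ta}{10}=\frac{\sigma}{40}\sqrt{T\Gamma L}.\qquad∎
$$
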